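# Tail-Risk-Safe Planning at Every Node: A Near-Optimal Algorithm and an Unconditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A Conditional Value-at-Risk (CVaR) constraint at the root of a search tree says little about the risk an agent faces a few steps later. Tail-risk-safe Monte Carlo Tree Search (MCTS) therefore keeps a CVaR budget at every node. This paper determines the cost of honoring such budgets in an episodic Markov decision process (MDP) with $K$ costs. We first give an algorithm that meets all budgets at all reachable nodes within a tolerance $\varepsilon$, with $\varepsilon$-optimal reward, in time $\exp(\tilde O(K/\sqrt\varepsilon))$. The horizon, the size of the MDP and the tail probability enter the exponent only through logarithms. Second, we prove that every deterministic algorithm needs time $\exp(\Omega(K/\sqrt\varepsilon))$, without any complexity assumption. Already with one cost, the approximate problem is EXPTIME-complete, and it is PSPACE-complete for finite-horizon MDPs. We also show that $\tilde\Theta(K/\sqrt\varepsilon)$ bits of memory between decisions are necessary and sufficient. A Wasserstein variant gives a PAC guarantee from polynomially many samples, so the obstacle is computational.

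## 1 Introduction

MCTS [2] is used one decision at a time: the agent searches, acts, observes and searches again. This makes safety guarantees fragile. A plan that is safe at the root may be reckless after an unlucky transition. Repeating the root test at each step does not repair this. A plan that gambles now and promises caution afterwards can pass every test, while the agent that executes only its first action gambles forever.

Zhang, Ghosh and Lan [1] bring tail risk into MCTS by attaching a CVaR budget and a Lagrange multiplier to each node. Their design suggests the following criterion. At every node $h$ that the agent can reach, the remaining cost $C_h$ under the policy *actually executed* should satisfy
$$\mathrm{CVaR}_\alpha(C_h)\le\tau .$$

This criterion also controls much deeper tails. Suppose one-step costs are at most 1, and restart the count whenever the accumulated cost passes $\tau$. Each restart has conditional probability at most $1-\alpha$, so the total cost exceeds $j(\tau+1)$ with probability at most $(1-\alpha)^j$.

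The analysis in [1] addresses estimation error and regret. It does not say how hard it is to satisfy all the node constraints together. We ask: *how much computation, and how much memory, does tail safety at every node require?*

Both extremes of the criterion are tractable for one cost and a finite horizon. At $\alpha=0$ it constrains conditional means [12]. At $\alpha=1$ it constrains the worst case, and a rounded scalar budget suffices, as in [13]. We show that every level in between behaves differently. The reason is that each ancestor of a node examines that node's cost distribution at its own quantile.

**First**, we introduce *CVaR-Promise*, which passes each child a short description of a whole cost distribution. The description is designed so that its approximation error does not grow with depth. This gives running time $\exp(\tilde O(K/\sqrt\varepsilon))$ (Theorem 1).

**Second**, we show that the exponent is optimal up to logarithms. One CVaR constraint, with the same budget at every node, can force a policy to maintain $\Omega(1/\sqrt\varepsilon)$ bits of read–write memory. Running an alternating machine on this memory gives an unconditional time lower bound, which applies even to choosing the first action (Theorem 2). For finite horizons, the same bound holds under the Exponential Time Hypothesis (ETH). The construction also gives a memory lower bound (Theorem 3).

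In summary, this paper settles, up to logarithmic factors, (i) the exponent of the time needed for every-node tail safety and (ii) the memory needed to execute it. The variant *W-Promise* extends the algorithm to unknown dynamics (Theorem 4).

## 2 Background

**Risk constraints at the root.** CVaR at the initial state is handled by adding the accumulated cost to the state [5, 6]. Ren, Ni and Kamgarpour [7] extend this to spectral risk. For fixed $K$ and $\alpha$, rounding, enumeration of the quantiles and linear programming then take time polynomial in $1/\varepsilon$. Exact budget problems can be EXPTIME-hard when costs are written in binary [18]. Our instances need only polynomial precision. Křetínský and Meggendorfer [8] prove NP-hardness for an unbounded number of root CVaR constraints. We use their observation that a CVaR constraint can force a deterministic choice.

**Constraints at every node.** The conflict between root constraints and replanning goes back at least to Haviv [3]. A common response is to compose one-step risk measures [9], as in recent tree search methods [10, 11]. The composed quantity has a scalar recursion, but it is not the tail mean of the cost incurred. The closest algorithmic result is due to Zhang, Cheng and Conitzer [12], who solve finite-horizon MDPs with one conditional *expectation* constraint at every history in polynomial time. On the negative side, temporal logics with exact constraints on conditional probabilities can encode computation [19]. Our lower bound needs only one scalar cost and one budget, and it tolerates error. We know of no earlier approximation scheme or matching lower bound for every-node CVaR.

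**Promises and rounding.** Computing the largest self-sustaining set of promises is the method of Abreu, Pearce and Stacchetti [15]. Our rounded knapsack backup follows McMahan [14]. It is classical that a bounded convex Lipschitz function can be described to accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ bits [16]. Applying that approximation afresh at each of $H$ steps would give an exponent of order $\sqrt{H/\varepsilon}$ per cost. A fixed grid of quantiles would give $1/\varepsilon$. We avoid both losses by charging errors to the levels of a dyadic tree, in the spirit of the q-digest [17].

## 3 Preliminaries

**CMDP.** An episodic constrained MDP has finitely many states and actions, an initial state $s_1$ and a terminal state $\bot$. Action $a$ in state $s$ earns $r(s,a)\in[0,1]$. It produces an outcome $o=(s',c)$ from a finite list, with probability $P(o\mid s,a)>0$. Here $s'$ is the next state and $c\in[0,1]^K$ is the cost. All data are rational, and $n$ is the input length.

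From every state and under every policy, the expected number of remaining steps is at most a given number $H\ge1$. The MDP is *finite-horizon* if every path has at most $H$ steps, as when time is part of the state.

A *node* is a finite history of states, actions and outcomes. A policy assigns an action distribution to each node. We write $C_h^{(k)}$ for the total $k$-th cost incurred from node $h$ onward, conditional on $h$. We write $J(\pi)$ for the expected total reward.

**CVaR.** Let $\alpha\in(0,1)$ and $\beta=1-\alpha$. By [4],
$$\mathrm{CVaR}_\alpha(X)=\min_{\eta\in\mathbb R}\Big\{\eta+\tfrac1\beta\,\mathbb E(X-\eta)^+\Big\},\tag{1}$$
and the minimum is attained at the $\alpha$-quantile of $X$.

Each state has budgets $\tau_k(s)$. Every finite budget is at most a given $\tau>0$, and an infinite budget means no constraint. The tolerance is $\varepsilon\in(0,1]$.

**Definition 1 (Every-Node Safety).** A policy is *$\varepsilon$-safe* if
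$$\mathrm{CVaR}_\alpha\big(C_h^{(k)}\big)\le\tau_k(s)+\varepsilon\tau$$
for every $k$ and every nonterminal node $h$ that it reaches with positive probability, where $s$ is the state at $h$. It is *safe* if this holds without the term $\varepsilon\tau$.

All proofs are in the appendix.

### 3.1 CVaR-Promise

Put $\bar c=1+1/\tau$, and then rescale costs and budgets so that $\tau=1$. Set
$$D=2\Big\lceil\log_2\frac{32}{\beta\varepsilon}\Big\rceil,\qquad \theta=\frac{\varepsilon}{32D},\qquad \Delta=\Big\lceil\frac{64nH}{\beta\varepsilon}\Big\rceil^{-1},\qquad B=\lceil8H\bar c\,\rceil .$$
Let $L=O(D^{5/2}\varepsilon^{-1/2})$ be the bound in Lemma 1 below. Write $\lceil\cdot\rceil_\Delta$ and $\lfloor\cdot\rfloor_\Delta$ for rounding to multiples of $\Delta$. Round every one-step cost up, keeping distinct outcomes distinct. The rounded costs are at most $\bar c$.

Suppose $v$ is defined on a finite subset of $[0,2]$ containing $0$ and $2$. We let $\bar v$ be its linear interpolation on $[0,2]$, extended by $\bar v(x)=v(0)-x$ for $x<0$.

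**Definition 2 (Promise).** A promise $q$ consists of a number $y\in\Delta\mathbb Z\cap[-B,B]$ and, for each $k$:

- a phase $\phi_k\in\Delta\mathbb Z\cap[0,1)$;
- a set $\mathcal X_k\subset2^{-D}\mathbb Z\cap[0,2]$ of at most $L$ knots, including $0$ and $2$;
- values $v_k(x)\in\Delta\mathbb Z$ with $\beta+(\phi_k-x)^+\le v_k(x)\le B$ for $x\in\mathcal X_k$.

The phase is the fractional part of the cost paid so far. The promise asserts that the expected remaining reward is at least $y$, and that $\beta+\mathbb E(\phi_k+C_h^{(k)}-x)^+\le v_k(x)$ at each knot.

A pair $(\bot,q)$ is *admissible* if $y\le0$. For $s\ne\bot$, the pair $(s,q)$ is admissible if for every $k$ some knot $x\in\mathcal X_k$ satisfies
$$x-\phi_k+\frac{v_k(x)-\beta}{\beta}\le\tau_k(s)+\varepsilon.\tag{2}$$

Let $\mathcal W$ be a set of pairs. A *witness* for $(s,q)$ in $\mathcal W$ has two parts. The first is an action distribution $p$ whose entries are multiples of $\Delta/(2B)$. The second assigns, to each action $a$ with $p_a>0$ and each outcome $o=(s',c)$, a promise $q'$ with $(s',q')\in\mathcal W$. We require that each $j_k:=\phi_k+c_k-\phi_k'$ be an integer, and that
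$$\sum_{a,o}\big\lceil p_aP(o\mid s,a)\,\bar v'_k(x-j_k)\big\rceil_\Delta\le v_k(x)\qquad(k\le K,\ x\in\mathcal X_k),\tag{3}$$
$$\sum_{a,o}\big\lfloor p_aP(o\mid s,a)\,(r(s,a)+y')\big\rfloor_\Delta\ge y.\tag{4}$$
The primed quantities and the integers $j_k\ge0$ depend on $(a,o)$.

> **Algorithm 1: CVaR-Promise**
>
> **Init:** Let $\mathcal W$ contain all admissible pairs.
>
> **Prune:** While some nonterminal pair in $\mathcal W$ has no witness in $\mathcal W$, delete it. Then fix a witness for each remaining nonterminal pair.
>
> **Select:** Among the pairs $(s_1,q)\in\mathcal W$ with zero phases, take one with the largest $y$. If there is none, report that no safe policy exists.
>
> **Execute:** At $(s,q)$, draw an action from the witness. Observe the outcome and adopt the promise assigned to it.

**Theorem 1 (Every-Node Safety Guarantee).** *Let $N=2nH\bar c/(\beta\varepsilon)$. CVaR-Promise runs in time $N^{O(KL)}$, where*
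$$L=O\Big(\varepsilon^{-1/2}\log^{5/2}\frac2{\beta\varepsilon}\Big).$$
*It either reports correctly that no safe policy exists, or returns an $\varepsilon$-safe policy $\pi$ with $J(\pi)\ge J(\pi^*)-\varepsilon$ for every safe policy $\pi^*$. The policy $\pi$ carries $O(KL\log N)$ bits from one decision to the next.*

The main difficulty is that a parent and its child use different knots. The proof inflates the value at a knot by $(1+\theta)^j$, where $j$ is the knot's dyadic level. If a child lacks one of its parent's knots, it interpolates between two knots of lower level. Their smaller inflation pays for the interpolation error. The parent's promise is therefore kept however often the knots change.

### 3.2 Lower Bounds

The *gap problem* asks us to distinguish instances that have a safe policy from instances that have no $\varepsilon$-safe policy. Algorithm 1 solves it.

**Theorem 2 (Optimality of the Exponent).** *Fix any rational $\alpha\in(0,1)$. The following hold even when all rewards are zero and all budgets equal $\tau=1/2$.*

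*(a) There is $c>0$ such that no deterministic algorithm solves the gap problem in time*
$$2^{cK/\sqrt\varepsilon}\,(nH)^{O(1)}.$$
*This remains true when $K=1$, and also when $\varepsilon$ is fixed at $\alpha/2^{16}$. It also holds for finding a first action of an $\varepsilon$-safe policy on instances known to have a safe policy.*

*(b) With $\lceil1/\varepsilon\rceil$ written in unary, the gap problem is EXPTIME-complete. For finite-horizon MDPs it is PSPACE-complete. Both statements already hold for $K=1$.*

*(c) Under ETH, the bound in (a) for the gap problem also holds for finite-horizon MDPs. This is so even if $\varepsilon$-safety is required only at nodes of probability at least $n^{-C}$, for a suitable constant $C$.*

The hard instances have $N=\mathrm{poly}(K/\varepsilon)$, so Theorems 1 and 2 match up to logarithmic factors in the exponent. In particular, there is no deterministic fully polynomial approximation scheme, whether or not $\mathrm P=\mathrm{NP}$. Part (c) shows that the difficulty does not come only from extremely unlikely nodes.

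Next, say that an agent *carries $w$ bits* if it acts on the current state and a $w$-bit word. It updates the word after each transition, and both its actions and its updates may be randomized.

**Theorem 3 (Memory Lower Bound).** *Let $\alpha\in(0,1)$ be rational, let $K,m\ge1$ be integers, and let $\varepsilon=\alpha/(256m)^2$. There is a finite-horizon MDP of size $\mathrm{poly}(Km)$, with all budgets $1/2$, that has a safe policy and in which every $\varepsilon$-safe agent carries at least*
$$\frac{Km}2=\frac K{512}\sqrt{\frac\alpha\varepsilon}$$
*bits.*

Thus one budget and one multiplier per cost, stored to logarithmic precision, are not enough to pass between searches. An agent can avoid this bound by keeping its whole history, but Theorem 2 still applies to its computation.

### 3.3 W-Promise

Now consider a finite-horizon MDP with unknown $P$ and at most $d$ outcomes per state–action pair. Draw $N_0$ simulator samples from each pair, and set
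$$\xi=\sqrt{\frac{d+\ln(|\mathcal S||\mathcal A|/\delta)}{2N_0}},\qquad\varrho=H^2\xi.$$
Following W-MCTS [1], we protect each cost distribution with a first-order Wasserstein ball, here of radius $\varrho$. W-Promise runs Algorithm 1 on the empirical MDP with budgets $\tau_k(s)-\varrho/\beta-\varepsilon\tau$. After an outcome that was never sampled, it acts arbitrarily.

**Theorem 4 (PAC Safety at Every Node).** *With probability at least $1-\delta$ over the samples, the following hold in the true MDP.*

*(a) A returned policy meets the original budgets exactly at every node that it reaches through sampled outcomes. An episode leaves these nodes with probability at most $H\xi$.*

*(b) If some policy $\pi^*$ meets all budgets at all its reachable nodes with margin $2\varrho/\beta+\varepsilon\tau$, then a policy is returned. Its reward is at least $J(\pi^*)-\varepsilon-2\varrho$.*

The number of samples needed for a given margin is polynomial and does not depend on $K$.

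## 4 Conclusion and Future Work

Tail safety at every node can be achieved in time $\exp(\tilde O(K/\sqrt\varepsilon))$ with $\tilde O(K/\sqrt\varepsilon)$ bits of carried memory. Both the exponent and the memory bound are optimal up to logarithms. What a parent must pass to its child is a description of a cost distribution, and a scalar budget of ordinary precision cannot replace it.

These are worst-case results, and Algorithm 1 has not been evaluated experimentally. We leave three questions open: removing $\log(nH)$ from the exponent, handling constraints on a sliding window of future costs, and generating promises on demand inside a sampled tree.

## A Proof

### A.1 Proof of Theorem 1

For a dyadic rational $x$, let $\operatorname{lev}(x)$ be the least $j\ge0$ with $2^jx\in\mathbb Z$. Integer shifts do not change the level.

**Lemma 1 (Dyadic Sketch).** *Let $X\ge0$ be integrable and let $G(x)=\beta+\mathbb E(X-x)^+$. There is a set $\mathcal X\subset2^{-D}\mathbb Z\cap[0,2]$, containing $0$ and $2$, of size at most $L=O(D^{5/2}\varepsilon^{-1/2})$, with the following property. If $f(x)=(1+\theta)^{\operatorname{lev}(x)}G(x)$ on $\mathcal X$, then*
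$$\bar f(x)\le(1+\theta)^{\operatorname{lev}(x)}G(x)\qquad\text{for all }x\in2^{-D}\mathbb Z\text{ with }x\le2,\tag{5}$$
$$\bar f(x)\le(1+\varepsilon/8)\,G(x)\qquad\text{for all }x\in[0,2].\tag{6}$$

*Proof.* The function $G$ is convex, nonincreasing and at least $\beta$. Call an interval *flat* if the chord of $G$ over it is at most $(1+\theta)G$ throughout the interval. Start with $[0,1]$ and $[1,2]$, and repeatedly bisect every interval that is not flat. Let $\mathcal X$ be the set of endpoints obtained.

Define
$$\sigma(x)=\beta+\Pr[X>x],\qquad\Psi(x)=G(x)+\beta(2-x).$$
Then $\Psi'=-\sigma$ almost everywhere, and $\Psi\le3G$ on $[0,2]$. On an interval $[a,b]$, the slopes of $G$ differ by at most $\sigma(a)-\sigma(b)\le1$. Hence
$$\text{chord}-G\le(b-a)\big(\sigma(a)-\sigma(b)\big).\tag{7}$$
Since $2^{-D}\le2^{-D/2}/D\le\theta\beta$, every interval of length $2^{-D}$ is flat. Thus $\mathcal X\subset2^{-D}\mathbb Z$.

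To count the knots, put $\zeta=\sqrt{\theta/3}$. Suppose that $\sigma(a)\le(1+\zeta)\sigma(b)$ and $\Psi(a)\le(1+\zeta)\Psi(b)$. Then the right side of (7) is at most
$$\zeta(b-a)\sigma(b)\le\zeta\big(\Psi(a)-\Psi(b)\big)\le\zeta^2\Psi(b)\le\theta G(b),$$
so $[a,b]$ is flat. Across any bisected interval, therefore, $\sigma$ or $\Psi$ falls by a factor greater than $1+\zeta$.

Both functions are nonincreasing, with $\sigma(0)/\sigma(2)\le2/\beta$ and $\Psi(0)/\Psi(2)\le5/\beta$. So $O(D/\zeta)$ intervals of each length are bisected. There are at most $D$ such lengths, which gives $|\mathcal X|=O(D^2/\zeta)=O(D^{5/2}\varepsilon^{-1/2})$.

Inequality (5) is an equality on $\mathcal X$. For $x<0$ it holds because $\bar f(x)=G(0)-x=G(x)$. Any other $x$ lies strictly inside a flat dyadic interval between consecutive knots. Both endpoints have level at most $\operatorname{lev}(x)-1$, so
$$\bar f(x)\le(1+\theta)^{\operatorname{lev}(x)-1}\,\text{chord}(x)\le(1+\theta)^{\operatorname{lev}(x)}G(x).$$
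For real $x\in[0,2]$, the same argument gives the factor $(1+\theta)^{D+1}\le e^{\varepsilon/16}\le1+\varepsilon/8$. This proves (6). ∎

In the rest of this proof, costs are the rounded ones unless stated otherwise.

**The returned policy keeps its promises.** Let $(s,q)$ survive pruning, and execute the witnesses from it. Let $C_t^{(k)}$ be the $k$-th cost of the next $t$ steps. We claim that
$$\beta+\mathbb E\big(\phi_k+C_t^{(k)}-x\big)^+\le\bar v_k(x)\qquad\text{for all }x\le2.\tag{8}$$
The left side is convex and has slope $-1$ for $x<0$. It therefore suffices to check the knots.

If $t=0$ or $s=\bot$, the inequality at the knots is part of Definition 2. Otherwise, condition on the first action and outcome, and use $\phi_k+c_k=j_k+\phi'_k$. By induction on $t$, the left side of (8) is at most
$$\sum_{a,o}p_aP(o\mid s,a)\,\bar v_k'(x-j_k).$$
At a knot this is at most $v_k(x)$, by (3). The claim follows.

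Let $t\to\infty$ in (8), using monotone convergence. Then (1) and (2) bound the CVaR of the remaining cost by $\tau_k(s)+\varepsilon$. The unrounded cost is no larger. The current promise is a function of the observed history, so this is the conditional CVaR in Definition 1. Hence the policy is $\varepsilon$-safe.

Iterating (4) shows that the expected reward is at least $y$. Here we use that promised rewards are bounded, that episodes end almost surely, and that $y\le0$ at $\bot$.

**Every safe policy supplies surviving promises.** Let $\pi^*$ be safe, and put $\kappa=3n\Delta$. Then
$$\kappa H+\Delta\le\beta\varepsilon/16.\tag{9}$$
For each node $h$ reached by $\pi^*$, including terminal nodes, let $T_h\le H$ be the expected remaining length and $V_h$ the expected remaining reward.

Fix $k$ and omit it from the notation. Let $\phi_h$ be the fractional part of the cost paid before $h$. Apply Lemma 1 to $X=\phi_h+C_h$, obtaining $G_h$, $\mathcal X_h$ and $f_h$. Define $q_h$ by these phases and knots, together with
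$$v_h(x)=\lceil f_h(x)+\kappa T_h\rceil_\Delta,\qquad y_h=\lfloor V_h-\kappa T_h\rfloor_\Delta.$$
On $[0,2]$ we have $\beta+(\phi_h-x)^+\le G_h(x)\le3H\bar c$, so $q_h$ satisfies Definition 2. Also,
$$\bar v_h\le\bar f_h+\kappa T_h+\Delta\quad\text{on }(-\infty,2].\tag{10}$$

*Admissibility.* At a terminal node, $y_h=0$. Consider a nonterminal node at a state $s$ with finite budget. Let $\eta$ be the $\alpha$-quantile of the unrounded remaining cost. Safety gives $0\le\eta\le\tau_k(s)\le1$.

Put $x=\phi_h+\eta\in[0,2]$. Rounding adds at most $H\Delta$ to the expected cost, so
$$\eta+\frac{G_h(x)-\beta}\beta\le\tau_k(s)+\frac\varepsilon{64}.$$
In particular, $G_h(x)\le3\beta$. By (6), (9) and (10),
$$x-\phi_h+\frac{\bar v_h(x)-\beta}\beta\le\tau_k(s)+\frac\varepsilon{64}+\frac{3\varepsilon}8+\frac\varepsilon{16}<\tau_k(s)+\varepsilon.$$
The left side is linear in $x$ between knots. Hence some knot satisfies (2).

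*Witnesses.* Assign $q_{h'}$ to each child $h'$ of $h$, and let $\mathbb E$ average over children under $\pi^*$. We have
$$G_h(x)=\mathbb E\,G_{h'}(x-j),\qquad T_h=1+\mathbb E\,T_{h'}.$$
For $x\in\mathcal X_h$, inequalities (5) and (10) and the identity $\operatorname{lev}(x-j)=\operatorname{lev}(x)$ give
$$\mathbb E\,\bar v_{h'}(x-j)\le(1+\theta)^{\operatorname{lev}(x)}G_h(x)+\kappa(T_h-1)+\Delta\le v_h(x)-2n\Delta.$$
Similarly, $\mathbb E[r+y_{h'}]\ge y_h+2n\Delta$.

Round each action probability up or down to a multiple of $\Delta/(2B)$, keeping the sum equal to 1. This does not enlarge the support. The averaged quantities have absolute value at most $2B$, so each average changes by at most $n\Delta$. Rounding the summands in (3) and (4) costs at most another $n\Delta$. We have therefore found a witness.

Thus the pairs coming from $\pi^*$ are admissible and have witnesses among themselves. None of them is ever deleted. The root pair has zero phases and, by (9), has $y\ge J(\pi^*)-\varepsilon$.

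**Time and memory.** A promise has $O(KL\log N)$ bits, so there are $N^{O(KL)}$ pairs. To find a witness for one pair, process the actions and their outcomes in order by dynamic programming. Record the probability allocated so far, the current $p_a$, and the partial sums in (3) and (4).

There are at most $KL+1$ sums. Each is a multiple of $\Delta$ of absolute value at most $2B+1$. So there are $N^{O(KL)}$ records, and each is extended by trying every surviving promise for the next outcome. Pruning makes at most one pass per deleted pair, plus a final pass. The total time is $N^{O(KL)}$. ∎

### A.2 Proof of Theorem 2

**Register games.** A *register game* is a finite directed graph of instructions acting on $M$ bits with values in $\{+,-\}$. A player chooses the initial bits, and execution begins at a designated instruction. The instructions are:

- `choose`: the player selects one of two successors;
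- `flip`: an adversary selects one of two successors;
- `set`$(e,\sigma)$: bit $e$ receives the value $\sigma$;
- `assert`$(e,\sigma)$: the player loses unless bit $e$ equals $\sigma$;
- `stop`: the play ends.

The instructions `set` and `assert` have one successor. The game is *winnable* if the player can ensure that no assertion ever fails.

Let $M=Km$, and index the bits by pairs $e=(k,i)$ with $k\le K$ and $i\le m$. We turn the game into an MDP with tolerance $\varepsilon=\alpha/(256m)^2$.

**Weights.** Put
$$\omega=\frac1{16},\qquad u=\frac1{64m},\qquad z_i=\frac i{8m},\qquad g=\frac{2m}\alpha.$$
The blocks $[z_i-3u,z_i+3u]$ are disjoint and lie in $(0,1/4)$. For $i\le m$, define
$$U_i=b\Big[\frac g2+\sum_{j=i+1}^m(1-2z_j)+\frac12-z_i-u(1+\omega^2)\Big],$$
$$Z_i=\frac{U_i+gb+(m-i+\frac12)b}{\beta},\qquad O_i=Z_i-U_i-gb-mb,$$
where $b>0$ is chosen so that $Z_1=1$.

We have $U_i-U_{i+1}=b(1-z_i-z_{i+1})>0$ and $\beta(Z_i-Z_{i+1})=U_i-U_{i+1}+b$. So all three sequences decrease. Moreover,
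$$gb/2\le U_i\le gb,\qquad 3gb/2\le\beta Z_i\le5gb/2.$$
These bounds give $Z_m\ge3/5$ and $mb=\alpha gb/2\le\alpha Z_m/3$. Since $O_i=\alpha Z_i-(i-\frac12)b$, it follows that $O_1\le\alpha$ and $O_m\ge2\alpha/5$. Hence
$$b\ge\frac{\alpha\beta}{5m},\qquad U_m>\omega U_1,\qquad O_m>\omega O_1.\tag{11}$$

**Rounds.** Each instruction other than `stop` becomes one round, except that `set` becomes two. In a round, each bit is *free*, *pinned* to a sign, or *neutral*. Bits are free, with these exceptions:

- In the round of `assert`$(e,\sigma)$, bit $e$ is pinned to $\sigma$.
- In the first round of `set`$(e,\sigma)$, bit $e$ is neutral. In the second, it is pinned to $\sigma$.

A round consists of audit states $1,\dots,m$. The transition probabilities at audit state $i$ are the following weights divided by $Z_i$. The weights are nonnegative by (11) and monotonicity, and they sum to $Z_i$.

| Outcome | Weight for $i<m$ | Weight for $i=m$ |
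|---|---|---|
| End with cost $1$ in all coordinates | $U_i-U_{i+1}$ | $U_m-\omega U_1$ |
| End with cost $0$ | $O_i-O_{i+1}$ | $O_m-\omega O_1$ |
| End with cost $1/4$ in all coordinates | $0$ | $(1-\omega)gb$ |
| Go to query $j$, for each $j\le m$ | $0$ | $(1-\omega)b$ |
| Go to audit state $i+1$ | $Z_{i+1}$ | $0$ |
| Go to the next round, or to `stop` | $0$ | $\omega$ |

The last three rows have zero cost. In a `choose` round, audit state $m$ has two actions, which select the successor instruction. All other audit states have one action. In a `flip` round, the weight $\omega$ is split equally between the two successors.

Query $j$ lasts $K$ steps and then ends the episode. At step $k$, the action is an *answer* for bit $(k,j)$. A free bit allows $+$ or $-$, a pinned bit allows only its sign, and a neutral bit allows only the answer $\circ$. The step costs $z_j+uY$ in coordinate $k$ and zero in the others, where $Y$ has law
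$$\tfrac34\delta_1+\tfrac14\delta_{-3}\ \text{ for }+,\qquad\tfrac34\delta_{-1}+\tfrac14\delta_3\ \text{ for }-,\qquad\tfrac12\delta_1+\tfrac12\delta_{-1}\ \text{ for }\circ.$$
All three laws have mean zero.

The `stop` state ends with cost $1$, $0$ or $1/4$ in all coordinates, with probabilities $U_1$, $O_1$ and $gb$. For each $j$, it goes with probability $b$ to a query $j$ in which all bits are neutral.

The MDP has size polynomial in $M$ and the size of the game, and $H=O(m+K)$ bounds its expected length. If the game is acyclic, the MDP is finite-horizon with polynomial horizon.

**Lemma 2 (Audit Identity).** *Fix any policy, a node $h$ at the start of a round, and a bit $e=(k,i)$. Let $p_\pm$ be the probability, given $h$, that $e$ is ever answered $\pm$. At audit state $i$ of this round, the remaining $k$-th cost has*
$$\mathrm{CVaR}_\alpha=\frac12+\frac u{2\beta Z_i}\Big(\min\{p_+,p_-\}-\omega^2b\Big).\tag{12}$$
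*At `stop`, the same formula holds with $i=1$ and $p_\pm=0$.*

*Proof.* Classify endings as cost $1$, cost $0$, cost $1/4$, or query $j$. One round produces these with probabilities $(1-\omega)(U_1,O_1,gb,b)$, and it continues with probability $\omega$. The `stop` state produces them with probabilities $(U_1,O_1,gb,b)$. From the start of any round, their total probabilities are therefore $(U_1,O_1,gb,b)$ under every policy.

There is a unique history leading from $h$ to audit state $i$ of the same round, and it has probability $Z_i$. Let $\mu$ be $Z_i$ times the law of the remaining $k$-th cost there. Then $\mu$ has mass $U_i$ at $1$, mass $O_i$ at $0$ and mass $gb$ at $1/4$. In block $j$ it has mass $b$ with mean $z_j$. In block $i$, the answers $+$, $-$ and $\circ$ have masses $p_+$, $p_-$ and $b-p_+-p_-$.

By (1), $\beta Z_i\,\mathrm{CVaR}_\alpha$ is the minimum of the convex function
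$$F(\eta)=\beta Z_i\eta+\int(c-\eta)^+\,d\mu(c).$$
The mass above block $i$ is $\beta Z_i-b/2$. Inside block $i$, at most $b/4$ lies above $z_i+u$, and at most $b/4$ lies below $z_i-u$. So $F$ is minimized at some $\eta=z_i+ut$ with $|t|\le1$.

For such $t$, the value of $\mathbb E|Y-t|$ is $(3-t)/2$, $(3+t)/2$ and $1$ under the three answers. Using $x^+=(x+|x|)/2$, we obtain
$$F(z_i+ut)=U_i+\frac{gb}4+b\sum_{j>i}z_j+\frac{bz_i}2+\frac u2\Big(b+\frac{1-t}2p_++\frac{1+t}2p_-\Big).$$
The minimum of the last bracket is $b+\min\{p_+,p_-\}$. By the definitions of $U_i$ and $Z_i$, the right side equals $\beta Z_i/2$ when that bracket equals $b(1+\omega^2)$. This gives (12). The calculation at `stop` is identical. ∎

**Lemma 3 (Simulation).** *If the game is winnable, the MDP has a safe policy. If the MDP has an $\varepsilon$-safe policy, the game is winnable.*

*Proof.* Suppose the game is winnable. Follow a winning strategy, and answer every free bit with its current value. Pinned answers also equal the current value, since no assertion fails. A bit changes only across a round in which it is neutral.

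Hence, given the start of a round, all signed answers for a bit in this round and the next agree. Later queries of that bit have total probability at most $\omega^2b$. By (12), all audit nodes and `stop` nodes are safe. At a query node, the remaining cost is below $1/4$ in each coordinate. So the policy is safe.

Conversely, take an $\varepsilon$-safe policy. At the start $h$ of every round that it reaches, (11) and (12) give, for every bit,
$$\min\{p_+,p_-\}\le\omega^2b+\frac{\varepsilon\beta}u=\omega^2b+\frac{\alpha\beta}{1024m}\le3\omega^2b.\tag{13}$$

For a bit $e$ that is not neutral, let $x_h(e)$ be its more likely answer, given that it is queried in this round. Break ties arbitrarily. Let $h'$ be a start of the next round that follows $h$ with probability at least $\omega/2$. Suppose $e$ is neutral in neither round and $x_h(e)\ne x_{h'}(e)$. Then both $p_+$ and $p_-$ at $h$ are at least
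$$\frac\omega2\cdot\frac{(1-\omega)b}2>3\omega^2b,$$
which contradicts (13). Thus $x_h(e)=x_{h'}(e)$.

The player now tracks a node of the MDP. At the initial node $h$, it chooses the bits $x_h$, giving any neutral bit an arbitrary value. At `choose`, it follows an action that has probability at least $1/2$. At `flip`, it follows the adversary. Each move to a new round has probability at least $\omega/2$.

A neutral round is always followed by a round that pins the bit to its new value. By induction, $x_h(e)$ equals the value of $e$ in the game whenever $e$ is not neutral. At `assert`$(e,\sigma)$, the pinning forces $x_h(e)=\sigma$, so the assertion holds. ∎

**Part (a).** We use two published results.

- By [20], a language decidable in deterministic time $2^{O(s(\nu))}$, where $s(\nu)\ge\nu$ is a polynomial in the input length $\nu$, is decided by an alternating machine in space $O(s(\nu))$. Also, alternating polynomial time equals PSPACE. In both cases, the machine may be taken to have one tape and to halt on every branch.
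- By [21], some language $\mathcal L$ is decidable in deterministic time $2^{O(\nu)}$ but not in time $O(2^\nu)$.

An alternating machine using $s$ cells becomes a register game with $O(s)$ bits and $\mathrm{poly}(s)$ instructions. The bits hold the tape, which is initialized by `set` instructions. The current instruction records the control state and the head position. A bit is read by a `choose` followed by an `assert`. Existential and universal moves use `choose` and `flip`. Acceptance is `stop`, and rejection sets a bit and then asserts its opposite. The game is winnable exactly when the machine accepts.

For $\mathcal L$, this gives $M=O(\nu)$ bits. Take $(K,m)=(1,M)$ or $(K,m)=(M,1)$. In both cases, $n$ and $H$ are polynomial in $\nu$, and
$$K/\sqrt\varepsilon=256M/\sqrt\alpha=O(\nu).$$
For sufficiently small $c$, Lemma 3 and the hypothesized algorithm would decide $\mathcal L$ in time $O(2^\nu)$. This is a contradiction.

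For the first-action statement, build the MDPs for $\mathcal L$ and for its complement with the same $K$ and $m$. Add a root with one zero-cost action leading to each. Exactly one of the two games is winnable, so the combined MDP has a safe policy. By Lemma 3, an $\varepsilon$-safe policy gives probability zero to the other game. Its first action therefore decides $\mathcal L$.

**Part (b).** With $K=1$, the same reduction from polynomial-space alternating machines gives EXPTIME-hardness. For polynomial-time alternating machines, include a clock in the instruction label. The game is then acyclic, which gives PSPACE-hardness for finite horizons.

Membership in EXPTIME follows from Theorem 1. In a finite-horizon MDP, a pair survives pruning exactly when it is admissible and either is terminal or has a witness whose successors survive. An alternating machine can guess the root promise, guess a witness of polynomial size, and universally select a successor. It repeats the last two steps at most $n$ times. This proves membership in PSPACE.

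**Part (c).** ETH [22] asserts that, for some $c_0>0$, satisfiability of 3-CNF formulas on $M$ variables cannot be decided in time $2^{c_0M}\mathrm{poly}(M)$.

Given a formula, use a balanced tree of `flip` instructions to select one of its $O(M^3)$ distinct clauses. Use at most two `choose` instructions to select a literal. Then assert that literal and stop. The player chooses the initial bits, so this acyclic game is winnable exactly when the formula is satisfiable. The calculation in (a) gives the time bound.

Each play has $O(\log M)$ rounds. The second half of Lemma 3 therefore uses only audit nodes of probability at least $\frac35(\omega/2)^{O(\log M)}\ge n^{-C}$. ∎

### A.3 Proof of Theorem 3

Consider the following game on $M=Km$ bits. For each bit $e$ in turn, a `flip` selects `set`$(e,+)$ or `set`$(e,-)$, and the two branches then merge. A final `flip`, in which all bits are free, leads to `stop`. There are no assertions, so the MDP has a safe policy by Lemma 3.

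Condition on reaching the final round. The vector $X$ of values that were set is uniform on $\{+,-\}^M$. For an $\varepsilon$-safe agent, the proof of Lemma 3 shows that the more likely answer for bit $e$ in this round is $X_e$. That answer has mass at least $(1-\omega)b/2>3\omega^2b$. By (13), the probability of a wrong answer, given that $e$ is queried in this round, is at most
$$\frac{3\omega^2}{1-\omega}=\frac1{80}.$$

Let $W$ be the agent's word at the start of the round. The state is the same for every $X$, and the choice of query is independent of $W$. By simulating the agent from $W$, we can thus recover any given $X_e$ with error at most $1/80$.

We finish with the standard argument for random access codes [23]. Independence of the bits and Fano's inequality give
$$w\ge I(X;W)\ge\sum_eI(X_e;W)\ge M\big(1-h_2(1/80)\big)\ge M/2,$$
where $h_2$ is the binary entropy. ∎

### A.4 Proof of Theorem 4

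Apply Hoeffding's inequality to each of the at most $2^d$ sets of outcomes of each state–action pair. With probability at least $1-\delta$, every empirical outcome distribution is within total variation $\xi$ of the true one. Assume this event.

Fix any policy and any node. Its continuations in the two models can be coupled so that they differ with probability at most $H\xi$. Total rewards and costs lie in $[0,H]$. Hence expected rewards differ by at most $\varrho$, and the two laws of each remaining cost are within Wasserstein distance $\varrho$. By (1), their CVaRs differ by at most $\varrho/\beta$.

By Theorem 1, a returned policy has empirical CVaR at most $\tau_k(s)-\varrho/\beta$ at every node that it reaches in the empirical model. Its true CVaR at those nodes is therefore at most $\tau_k(s)$. Unsampled outcomes have probability at most $\xi$ at each step. This proves (a).

Every node that $\pi^*$ reaches in the empirical model is also reachable in the true model. Its assumed margin therefore makes it safe for the reduced budgets in the empirical model. Theorem 1 returns a policy whose empirical reward is at least that of $\pi^*$ minus $\varepsilon$. Transferring both rewards to the true model costs at most $2\varrho$. This proves (b). ∎
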